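# A Short Proof of the Universal Portfolio Bound With Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Kalai (1999) showed that Cover's universal portfolio stays within a polynomial factor of the best constant rebalanced portfolio when purchases carry a fixed percentage commission. We give a shorter proof of their theorem, with the same constant. Commission is handled by adding two inequalities in a budget constraint that is linear in the portfolio. The average over portfolios is then bounded by taking the expectation of one inequality between exponential random variables. The proof works for every commission rate, and it also yields the exact worst-case performance of the algorithm.

**Keywords:** universal portfolios, constant rebalanced portfolios, transaction costs, competitive analysis, exponential random variables

## 1. Introduction

An investor who follows a constant rebalanced portfolio (CRP) fixes the share of her wealth that each stock should receive, and trades after every period to restore those shares. The universal algorithm of (Cover, 1991) does nearly as well as the best such investor without knowing the market in advance.

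Rebalancing profits from fluctuation, and commission eats into the profit. Suppose one stock is flat while another alternately triples and falls back. The $(\frac12,\frac12)$ CRP multiplies its wealth by $2$ and $\frac23$ in turn, gaining a third every two periods. With a 50% commission on purchases, the factors become $\frac95$ and $\frac35$, and the gain is only 8%.

The main theorem of (Blum & Kalai, 1999) says that the universal algorithm remains competitive when everyone pays a commission $0\le c\le1$. For $m$ stocks and $n$ periods,

$$\frac{\text{wealth of UNIVERSAL}_c}{\text{wealth of best CRP}}\ \ge\ \binom{(1+c)n+m-1}{m-1}^{-1}\ \ge\ \frac1{((1+c)n+1)^{m-1}}.$$

For $c=0$, this can be proved by expanding a CRP's wealth as a polynomial in its portfolio (Cover & Ordentlich, 1996; see Ramdas, 2026, Lemma 3.2, for a short two-stock version). For $c>0$ the wealth is not a polynomial, and the only proof we know of is the original one, which is also presented in (Orton, 2021). It takes three properties of optimal rebalancing as given, and uses them to compare nearby CRPs through two intermediate investors. It then finds the volume of the nearby portfolios, forms a tail integral, and integrates by parts repeatedly.

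We keep Blum and Kalai's plan: compare the algorithm to a random CRP, compare that CRP to the best one, and show that commission turns $n$ into $(1+c)n$. What we change is how the plan is carried out. In Section 3 we stop normalizing portfolios and give each stock an independent exponential weight. The binomial coefficient then appears as a ratio of two standard moments, so the volume, the tail integral and the integration by parts all drop out. In Section 4 we read the effect of commission directly off the budget constraint, with no need for the three properties or the intermediate investors.

These two sections contain the whole proof. In Section 5 we note that it also gives the exact worst-case ratio, and in Section 6 we treat other ways of charging commission.

## 2. Notation and definitions

A market is a sequence $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R_+^m$, where a dollar held in stock $j$ during period $i$ becomes $x_{ij}$ dollars. We assume that no $\mathbf x_i$ is the zero vector, since otherwise every investor is ruined. An investor's *holdings* are the vector of her dollar amounts in the stocks.

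For $\mathbf v\in\mathbb R_+^m$, let $|\mathbf v|=\sum_jv_j$. Inequalities between vectors are coordinatewise. A *portfolio* is a vector $\mathbf b\ge\mathbf 0$ with $|\mathbf b|=1$, and $\mathrm E_{\mathbf b}$ denotes expectation over a uniformly random portfolio. We let any nonzero $\mathbf v\ge\mathbf 0$ stand for the portfolio $\mathbf v/|\mathbf v|$. Everyone starts with one dollar, already invested in their first portfolio. Without commission, the wealth of $\text{CRP}_{\mathbf v}$ after $i$ periods is therefore

$$S_i(\mathbf v)=\prod_{k=1}^i\frac{\mathbf v\cdot\mathbf x_k}{|\mathbf v|}.$$

For real $N\ge0$, the binomial coefficient is

$$\binom{N+m-1}{m-1}=\frac{\Gamma(N+m)}{\Gamma(m)\,\Gamma(N+1)}=\prod_{k=1}^{m-1}\Big(1+\frac Nk\Big)\le(N+1)^{m-1}.$$

So only the first inequality in Theorems 1 and 2 needs proof.

### 2.1. Commission

We use Blum and Kalai's model, but allow any $c\ge0$. A dollar's worth of stock costs $1+c$ to buy and brings in $1$ when sold. The cash needed to change a position by $s$ dollars is thus

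$$\varphi(s)=s+c\max(s,0).$$

This function is convex, has slope at least 1, and satisfies $\varphi(as)=a\varphi(s)$ for $a\ge0$. Purchases are funded by sales, so an investor can *afford* to move from holdings $\mathbf h$ to holdings $\mathbf h'$ when

$$\sum_j\varphi(h'_j-h_j)\le0.\tag{1}$$

Investors rebalance *optimally*, meaning that they move to the largest affordable multiple of their target portfolio. Equality in (1) is the equation for optimal rebalancing in (Blum & Kalai, 1999, Section 2.1).

Let $\gamma_i(\mathbf v)$ be the factor by which $\text{CRP}_{\mathbf v}$ grows in period $i$, including the rebalancing at the end. Its wealth is then $S_i^c(\mathbf v)=\gamma_1(\mathbf v)\cdots\gamma_i(\mathbf v)$. To grow by a factor $g\ge 0$, it must turn each position $v_jx_{ij}$ into $v_jg$. Hence

$$\gamma_i(\mathbf v)\ge g\quad\Longleftrightarrow\quad\sum_jv_j\,\varphi(g-x_{ij})\le0.\tag{2}$$

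The useful feature of this condition is that it is linear in $\mathbf v$. The budget is written in this form in (Ruf & Xie, 2019, Eq. (2.6)), where it is used to compute trades. In statistical terms, it says that $\gamma_i$ is an expectile (Newey & Powell, 1987) of the numbers $x_{ij}$.

## 3. Analysis without commission

Cover's algorithm averages all portfolios, weighting each by what it has earned so far.

**Definition 1 (UNIVERSAL).** In period $i$, UNIVERSAL uses the portfolio

$$\hat{\mathbf b}_i=\frac{\mathrm E_{\mathbf b}[S_{i-1}(\mathbf b)\,\mathbf b]}{\mathrm E_{\mathbf b}[S_{i-1}(\mathbf b)]}.$$

Its gains $\hat{\mathbf b}_i\cdot\mathbf x_i=\mathrm E_{\mathbf b}[S_i(\mathbf b)]/\mathrm E_{\mathbf b}[S_{i-1}(\mathbf b)]$ telescope, so

$$\text{wealth of UNIVERSAL}=\mathrm E_{\mathbf b}[S_n(\mathbf b)].\tag{3}$$

We will draw $\mathbf b$ in the standard way (Devroye, 1986, Chapter V). Let $\xi_1,\dots,\xi_m$ be independent with $\mathrm{Prob}[\xi_j>t]=e^{-t}$, and let $R=|\boldsymbol\xi|$. Since the joint density $e^{-|\boldsymbol\xi|}$ depends only on the sum, the portfolio $\boldsymbol\xi/R$ is uniform and independent of $R$. The sum $R$ has the gamma density $r^{m-1}e^{-r}/\Gamma(m)$, so $\mathrm E[R^N]=\Gamma(N+m)/\Gamma(m)$.

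**Theorem 1** (Cover & Ordentlich, 1996). *In every market with $m$ stocks and $n$ periods,*

$$\frac{\textit{wealth of UNIVERSAL}}{\textit{wealth of best CRP}}\ge\binom{n+m-1}{m-1}^{-1}\ge\frac1{(n+1)^{m-1}}.$$

**Proof:** The idea is that $\boldsymbol\xi$ contains an exponentially distributed amount of the best portfolio $\mathbf b^*$, whatever that portfolio may be.

The product $|\mathbf v|^nS_n(\mathbf v)=\prod_i\mathbf v\cdot\mathbf x_i$ is nondecreasing in each $v_j$. So, with $N=n$ and any $t>0$,

$$\mathbf v\ge t\,\mathbf b^*\quad\Longrightarrow\quad|\mathbf v|^N S_n(\mathbf v)\ge t^N S_n(\mathbf b^*).\tag{4}$$

Let $T$ be the largest number with $\boldsymbol\xi\ge T\mathbf b^*$. Then

$$\mathrm{Prob}[T\ge t]=\prod_j\mathrm{Prob}[\xi_j\ge tb_j^*]=\prod_je^{-tb_j^*}=e^{-t},$$

so $\mathrm E[T^N]=\Gamma(N+1)$. By (4), $R^NS_n(\boldsymbol\xi/R)\ge T^NS_n(\mathbf b^*)$. The two factors on the left are independent, so taking expectations gives

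$$\mathrm E_{\mathbf b}[S_n(\mathbf b)]\ \ge\ \frac{\mathrm E[T^N]}{\mathrm E[R^N]}\,S_n(\mathbf b^*)=\binom{N+m-1}{m-1}^{-1}S_n(\mathbf b^*).\tag{5}$$

Together with (3), this is the theorem. □

The calculation for $T$ is the familiar race of exponential clocks, used for instance to round points of the simplex in (Buchbinder et al., 2013). The quotient $T/R$ is the variable that Blum and Kalai call $1-\alpha$. Its numerator and denominator are easier to handle separately.

## 4. Analysis with commission

With commission, each portfolio is weighted by its earnings net of costs.

**Definition 2 (UNIVERSAL$_c$).** For period $i$, UNIVERSAL$_c$ rebalances optimally to the portfolio

$$\hat{\mathbf b}^c_i=\frac{\mathrm E_{\mathbf b}[S^c_{i-1}(\mathbf b)\,\mathbf b]}{\mathrm E_{\mathbf b}[S^c_{i-1}(\mathbf b)]}.$$

**Theorem 2** (Blum & Kalai, 1999, for $c\le1$). *For every commission $c\ge0$ and every market with $m$ stocks and $n$ periods,*

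$$\frac{\textit{wealth of UNIVERSAL}_c}{\textit{wealth of best CRP}}\ge\binom{(1+c)n+m-1}{m-1}^{-1}\ge\frac1{((1+c)n+1)^{m-1}}.$$

**Proof:** The step from (4) to (5) works for any real $N\ge0$. So it suffices to prove, for $S^c_n$, the "$\ge$" half of (3), and (4) with $N=(1+c)n$.

For (3), let $\mathbf h_i=S_i^c(\mathbf b)\,\mathbf b$ be the holdings of $\text{CRP}_{\mathbf b}$ after $i$ periods, and let $\mathbf H_i=\mathrm E_{\mathbf b}[\mathbf h_i]$. The algorithm starts with $\mathbf H_0$, and after period $i$ it moves to the largest multiple of $\mathbf H_i$ it can afford. Every CRP can afford its own trades, so by the convexity of $\varphi$,

$$\sum_j\varphi(H_{ij}-H_{i-1,j}\,x_{ij})\le\mathrm E_{\mathbf b}\Big[\sum_j\varphi(h_{ij}-h_{i-1,j}\,x_{ij})\Big]\le0.\tag{6}$$

Thus an investor who starts period $i$ with $\kappa\mathbf H_{i-1}$ can afford to end it with $\kappa\mathbf H_i$. The algorithm's multiple therefore never decreases, and its final wealth is at least $|\mathbf H_n|=\mathrm E_{\mathbf b}[S_n^c(\mathbf b)]$.

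For (4), rescale $\mathbf v$ so that $t=1$, and write $\mathbf v=\mathbf b^*+\mathbf y$ with $\mathbf y\ge\mathbf 0$. At worst, the extra stock $\mathbf y$ is wiped out and must be bought again at $1+c$ per dollar. This suggests testing (2) with

$$g=\frac{\gamma_i(\mathbf b^*)}{1+(1+c)|\mathbf y|}.$$

We have

$$\sum_jb_j^*\,\varphi(g-x_{ij})\le g-\gamma_i(\mathbf b^*)\qquad\text{and}\qquad\sum_jy_j\,\varphi(g-x_{ij})\le(1+c)|\mathbf y|\,g.$$

The first holds because the sum is at most $0$ when $g$ is raised to $\gamma_i(\mathbf b^*)$, and $\varphi$ has slope at least 1. The second holds because $\varphi(g-x_{ij})\le\varphi(g)=(1+c)g$. The right-hand sides add to zero, so (2) gives

$$\gamma_i(\mathbf v)\ \ge\ \frac{\gamma_i(\mathbf b^*)}{1+(1+c)|\mathbf y|}.\tag{7}$$

By Bernoulli's inequality, the denominator is at most $(1+|\mathbf y|)^{1+c}=|\mathbf v|^{1+c}$. Multiplying over the $n$ periods gives (4) with $N=(1+c)n$. □

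## 5. The worst market

If we omit Bernoulli's inequality, the same proof gives the best possible bound for this algorithm.

**Theorem 3.** *Over all markets with $m$ stocks and $n$ periods,*

$$\min\ \frac{\textit{wealth of UNIVERSAL}_c}{\textit{wealth of best CRP}}=\mathrm E_{\mathbf b}\left[\Big(\frac{b_1}{1+c-cb_1}\Big)^n\right].$$

*The minimum is attained when every $\mathbf x_i$ is $(1,0,\dots,0)$.*

**Proof:** Let $\lambda=T/R\in[0,1]$. Applying (7) to $\mathbf v=\boldsymbol\xi/T$, for which $|\mathbf y|=1/\lambda-1$, shows that the ratio is at least $\mathrm E[(\lambda/(1+c-c\lambda))^n]$. Since $\lambda$ is a function of $\boldsymbol\xi/R$, it is independent of $R$. Its moments are therefore $\mathrm E[T^k]/\mathrm E[R^k]$, which do not depend on $\mathbf b^*$. The moments of a bounded variable determine its distribution, so we may evaluate the bound at $\mathbf b^*=(1,0,\dots,0)$, where $\lambda=b_1$.

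In the stated market, (2) gives $\gamma_i(\mathbf b)=b_1/(1+c-cb_1)$, so the best CRP has wealth 1. Every CRP sells only the first stock and buys only the others. As $\varphi$ is linear on each side of zero, (6) holds with equality throughout. The algorithm's wealth is then exactly $\mathrm E_{\mathbf b}[S_n^c(\mathbf b)]$. □

For two stocks, substituting $b_1=1-s/n$ and using dominated convergence shows that $n$ times this minimum tends to $\int_0^\infty e^{-(1+c)s}\,ds=1/(1+c)$. So the factor $1+c$ in Theorem 2 cannot be lowered.

## 6. Other commission models

**Commission on sales.** Suppose a dollar's worth of stock costs $1+c_{\rm buy}$ and sells for $1-c_{\rm sell}>0$. Dividing the budget by $1-c_{\rm sell}$ gives exactly (1), with

$$c=\frac{c_{\rm buy}+c_{\rm sell}}{1-c_{\rm sell}}.$$

Theorems 2 and 3 hold with this $c$. Blum and Kalai suggest the value $c_{\rm buy}+c_{\rm sell}$. It agrees with ours to first order, but by Section 5 it is slightly too small when $c_{\rm sell}>0$.

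**Other rebalancing rules.** Theorem 2 applies at once against CRPs that rebalance wastefully, since they earn less. The bound also holds, for $c\le1$, when the algorithm's weights come from either of the other descriptions of rebalancing in (Blum & Kalai, 1999). In both cases we check the "$\ge$" half of (3), and their inequality

$$\gamma_i(\mathbf b)\ge\lambda\,(1-c(1-\lambda))\,\gamma_i(\mathbf b^*)\qquad\text{for portfolios }\mathbf b\ge\lambda\mathbf b^*,\ \ 0<\lambda\le1.\tag{8}$$

Since $1-c(1-\lambda)\ge\lambda^c$, this gives (4) with $N=(1+c)n$, and Section 3 does the rest.

The first description is an approximate rule, which computes the commission on the cost-free trade and deducts it proportionally from all stocks. Its gain is $\gamma_i=(1-c)A+cB$, where $A=\mathbf b\cdot\mathbf x_i$ and $B=\sum_jb_j\min(x_{ij},A)\le A$. Its trades are affordable, so (6) holds. Writing stars for the values at $\mathbf b^*$, we have $A\ge\lambda A^*$ and $B\ge\lambda^2B^*$. Hence $\gamma_i(\mathbf b)\ge\lambda\,(\gamma_i(\mathbf b^*)-c(1-\lambda)B^*)$, and $B^*\le\gamma_i(\mathbf b^*)$ gives (8).

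The second is an abstract rule, of which one assumes three properties: a detour never saves money, moving a fraction $\alpha$ of one's wealth costs at most $\alpha c$ per dollar, and pooling strategies never hurts. The last of these is the required half of (3). Here (8) follows by Blum and Kalai's own argument. Ignore all of $\mathbf b$ except $\lambda\mathbf b^*$, rebalance that part to $\mathbf b^*$ after the period, and then move a fraction $1-\lambda$ of it to reach $\mathbf b$.
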